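\documentclass[a4paper,10pt]{scrartcl}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ZN}{Z_N}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A short proof of the linear bound on the number of scalarizations in discrete tricriteria optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The nondominated set $\ZN$ of a discrete multicriteria problem can be enumerated by keeping a list of boxes and solving one scalarized subproblem per iteration. For three criteria, D\"achert and Klamroth showed that their $v$-split algorithm needs at most $3|\ZN|-2$ subproblems. We give a short, self-contained proof of this theorem. For a point of the search region, we consider the number of boxes that a split at this point would add to the list. A direct count shows that this number is not changed by other splits, so it keeps its initial value two. Both the correctness of the algorithm and the bound follow. The argument uses no general position assumption and no description of the non-redundant boxes. It also gives the bound $2|\ZN|-1$ for the $\varepsilon$-constraint method.
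\end{abstract}

\section{Introduction}

Many methods for discrete multicriteria optimization find the nondominated points one at a time. They cover the unexplored part of the outcome space by boxes, search one box by solving a single-objective \emph{subproblem}, and split the boxes whenever a new point appears. Their cost is measured by the number of subproblems. For two criteria, this number is easily seen to be linear in the size of the nondominated set $\ZN$. For three criteria, a new point may lie in many boxes at once, and the first linear bound, $3|\ZN|-2$, was obtained by \citet{DK} through a detailed study of how the boxes meet. In this paper we derive their theorem from one counting identity.

\subsection{Terminology and Definitions}

Let $Z\subset\R^3$ be the finite, non-empty set of outcomes of a minimization problem. For $y,z\in\R^3$, the relations $y<z$ and $y\leqq z$ mean that $y_i<z_i$, respectively $y_i\le z_i$, for all $i$. A point $z\in Z$ is \emph{nondominated} if no other $y\in Z$ satisfies $y\leqq z$, and $\ZN$ is the set of these points. Different nondominated points may agree in a component.

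As in the original theorem, two vectors are given in advance. One is an upper bound $z^M$ with $z<z^M$ for all $z\in Z$. The other is the \emph{ideal point} $z^I$, where $z^I_i:=\min\{z_i:z\in Z\}$. Each $z_i^I$ is attained by a nondominated point, for instance by a lexicographic minimum.

A \emph{box} $B$ is a pair of vectors $u(B),v(B)\in\R^3$. It \emph{contains} $y$, written $y\in B$, if $y<u(B)$. The vector $v(B)$ only controls how $B$ is split. We call a box \emph{empty} if it contains no nondominated point. The \emph{subproblem} for $B$ returns some nondominated point in $B$ or reports that $B$ is empty. Any scalarization with this property may be used. Boxes are stored in lists and counted with multiplicity.

\subsection{Literature Review}

For two criteria, \citet{CLE} solve $2|\ZN|+1$ subproblems. For $m$ criteria, \citet{LTZ} obtain the bound $(|\ZN|+1)^{m-1}$. \citet{DK} introduce the $v$-split and prove the bounds $3|\ZN|-2$ and, for the $\varepsilon$-constraint method, $2|\ZN|-1$. Assuming that no two points agree in a component, they construct unique neighbors for the boxes, show that $v(B)$ describes the part of $B$ covered by no other box, and classify the ways in which neighboring boxes can be split together. They then extend the result to equal components by keeping certain redundant boxes.

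\citet{KLV} study the upper bounds of the non-redundant boxes, called \emph{local upper bounds}, and describe them by the points that define their components. They observe that an algorithm which keeps exactly these boxes solves one subproblem per nondominated point and one per local upper bound of $\ZN$. \citet{DKLV} develop the neighborhood structure of local upper bounds further. The same objects occur as maximal empty orthants in \citet{KRSV}. For $n$ points in general position in $\R^3$ there are $2n+1$ of them. This can be seen from Euler's formula for the associated planar triangulation \citep[cf.][]{BPS}, or by sweeping a plane through the points in sorted order \citep[cf.][]{YEDB}. \citet{BCS} and \citet{PR} design other tricriteria algorithms, each tied to a particular scalarization, with bounds $3|\ZN|+1$ and $2|\ZN|+1$, respectively.

\subsection{Goals and Outline}

The shortest earlier route that we know combines the observation of \citet{KLV} with a geometric count of local upper bounds. To reach the theorem on the $v$-split in this way, one must also prove that the split produces exactly the local upper bounds. Equal components then need a separate argument, because for them this statement is false.

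Our proof needs none of these three steps. It never asks whether a box is redundant or which points define it, and it counts directly from the update rule. It covers every scalarization, every rule for selecting boxes, and points in arbitrary position. No earlier result is used. The algorithm, the idea of bounding the growth of the list by two per point, and the savings from the ideal point and from the $\varepsilon$-constraint method are due to \citet{DK}. Our contribution is the invariant in Lemma~\ref{lem:main} and its proof by identity~\eqref{eq:identity}.

Section~\ref{sec:split} states the algorithm and checks that it is well defined. Section~\ref{sec:bound} proves the theorem, and Section~\ref{sec:eps} treats the $\varepsilon$-constraint method.

\section{The $v$-split of the search region}\label{sec:split}

\begin{definition}[$v$-split]\label{def:split}
The \emph{split} of a list $\cB$ of boxes at a point $z$ has two steps.
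\begin{enumerate}
\item Remove from $\cB$ all boxes that contain $z$. For each removed box $B$ and each $i$ with $v_i(B)\le z_i$, create a \emph{child} $B_i$ with
\[
u_i(B_i):=z_i,\qquad u_j(B_i):=u_j(B)\ \ (j\ne i),\qquad v_i(B_i):=v_i(B).
\]
Let $\cS_i$ be the list of children created for component $i$.
\item For each $i$, let $j,k$ be the other two components, and arrange $\cS_i$ as $C^1,\dots,C^Q$ so that
\begin{equation}\label{eq:order}
u_j(C^1)\le\dots\le u_j(C^Q),\qquad u_k(C^1)\ge\dots\ge u_k(C^Q).
\end{equation}
Set $v_j(C^1):=z_j$, $v_k(C^Q):=z_k$ and, for $1\le q<Q$,
\[
v_j(C^{q+1}):=u_j(C^q),\qquad v_k(C^q):=u_k(C^{q+1}).
\]
Then append $\cS_i$ to $\cB$.
\end{enumerate}
\end{definition}

Step~2 is symmetric in $j$ and $k$, since exchanging them only reverses the order. As every parent contains $z$, each $C\in\cS_i$ satisfies
\begin{equation}\label{eq:child}
u_i(C)=z_i,\qquad u_j(C)>z_j\quad\text{and}\quad v_j(C)\ge z_j\qquad(j\ne i).
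\end{equation}

\begin{algorithm}[ht]
\caption{The $v$-split algorithm of \citet{DK}}\label{alg}
\begin{algorithmic}[1]
\State Let $\cB$ consist of the box $B_0$ with $u(B_0):=z^M$ and $v(B_0):=z^I$.
\While{$\cB\neq\emptyset$}
\State Select any $\bar B\in\cB$ and solve its subproblem.
\If{$\bar B$ is empty}
\State Delete $\bar B$ from $\cB$.
\Else
\State Output the generated point $z$ and split $\cB$ at $z$.
\State For each $i$ with $z_i=z^I_i$, delete the boxes of $\cS_i$, which are empty.\label{line:ideal}
\EndIf
\EndWhile
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} is Algorithm~2 of \citet{DK}, with two differences in presentation. First, they do not create the boxes that we delete in Line~\ref{line:ideal}. The resulting list is the same, because Step~2 treats each $\cS_i$ separately. Second, they prescribe an order in~\eqref{eq:order} for children with identical vectors $u$. We allow any order of such children.

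\begin{lemma}[Validity of the split]\label{lem:valid}
Throughout Algorithm~\ref{alg} the following hold.
\begin{enumerate}
\item[(a)] The union of the boxes in $\cB$ never grows. After a split at $z$, it contains no point $y\geqq z$.
\item[(b)] The order~\eqref{eq:order} exists in every split.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Each child is contained in its parent. An old box that contains $y\geqq z$ also contains $z$ and is removed. A child $C\in\cS_i$ does not contain $y$, since $u_i(C)=z_i\le y_i$.

(b) Let the \emph{$i$-th foot} of $B$ be the point obtained from $u(B)$ by replacing $u_i(B)$ with $v_i(B)$. We show by induction that all feet of boxes in $\cB$ lie outside the union of $\cB$. This is clear for $B_0$. Suppose that it holds before a split at $z$, and let $B_i,B'_i\in\cS_i$. Since $v_i(B)\le z_i<u_i(B')$, and the $i$-th foot of $B$ is not in $B'$, we cannot have both $u_j(B)<u_j(B')$ and $u_k(B)<u_k(B')$. Hence sorting $\cS_i$ by increasing $u_j$, with ties broken by decreasing $u_k$, gives~\eqref{eq:order}. The $i$-th foot of a child in $\cS_i$ is that of its parent, and its other two feet are $\geqq z$ by~\eqref{eq:child}. By (a), all feet again lie outside the union. Deleting boxes preserves this property.
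\end{proof}

\section{A counting identity and the linear bound}\label{sec:bound}

\subsection{The gain of a point}

\begin{definition}[Gain]
For the current list $\cB$ and $y\in\R^3$, let $N(y)$ be the number of boxes that contain $y$, and let $N_i(y)$ be the number of these boxes $B$ with $v_i(B)\le y_i$. The \emph{gain} of $y$ is
\[
g(y):=N_1(y)+N_2(y)+N_3(y)-N(y).
\]
\end{definition}

A split at $z$ removes $N(z)$ boxes and creates $|\cS_i|=N_i(z)$ children for each $i$. It therefore lengthens the list by exactly $g(z)$.

\begin{example}
We use data from \citet{DK}. Starting from $u=(5,5,5)$ and $v=(0,0,0)$, split at $(3,1,4)$ and then at $(3,2,1)$. The point $y=(2,2,2)$ now lies in two boxes, one with $u=(3,5,5)$, $v=(0,1,4)$ and one with $u=(3,5,4)$, $v=(3,2,1)$. The second box is contained in the first, but it is counted like any other. We obtain $g(y)=1+2+1-2=2$, the same value as at the start.
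\end{example}

We follow the gain on the set
\[
R:=\{y\in B_0:\ y\geqq z\text{ for some }z\in\ZN,\text{ but for no point $z$ generated so far}\}.
\]
This set includes every nondominated point that has not yet been generated. By Lemma~\ref{lem:valid}(a), it also includes every point that lies in a box of $\cB$ and is $\geqq$ some nondominated point.

\begin{lemma}[Invariance of the gain]\label{lem:main}
Initially and after every iteration, each $y\in R$ satisfies
\[
g(y)=2\qquad\text{and}\qquad N_i(y)\ge1\quad(i=1,2,3).
\]
\end{lemma}

\begin{proof}
Initially, all four counts equal one on $R$. A box that contains a point of $R$ also contains a nondominated point, so deleting an empty box changes no count on $R$. It remains to consider a split at $z\in\ZN$. We mark quantities after the split by $+$. Let $y\in R^+\subseteq R$, and put
\[
w:=\max(y,z)\ \text{(componentwise)},\qquad L:=\{i:y_i<z_i\}.
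\]
We have $L\neq\emptyset$, because $y\geqq z$ is excluded by $y\in R^+$. Also $L\ne\{1,2,3\}$, because otherwise a nondominated point $\leqq y$ would dominate $z$. Thus $|L|\in\{1,2\}$.

The removed boxes that contain $y$ are exactly the old boxes that contain $w$. If there are none, then no child contains $y$, and the counts at $y$ do not change. Otherwise $w\in R$, so the induction hypothesis applies to both $y$ and $w$. We compute the new counts at $y$.

\medskip\noindent
\emph{(i) The count $N$.} A child $B_i$ contains $y$ if and only if $i\in L$ and its parent $B$ contains $w$. For $i\in L$ we have $w_i=z_i$, so a box $B$ containing $w$ has the child $B_i$ if and only if $v_i(B)\le w_i$. Hence $y$ lies in exactly $N_i(w)\ge1$ members of $\cS_i$ if $i\in L$, and in none if $i\notin L$. Therefore
\begin{equation}\label{eq:N}
N^+(y)=N(y)-N(w)+\sum_{i\in L}N_i(w).
\end{equation}

\noindent
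\emph{(ii) The count $N_j$ for $j\in L$.} A removed box $B$ counted by $N_j(y)$ has $v_j(B)\le y_j<z_j$. So its child $B_j$ exists and is counted in its place. Conversely, every counted member of $\cS_j$ has a counted parent. The other children have $v_j\ge z_j>y_j$ by~\eqref{eq:child} and are not counted. Therefore
\begin{equation}\label{eq:in}
N_j^+(y)=N_j(y)\ge1.
\end{equation}

\noindent
\emph{(iii) The count $N_j$ for $j\notin L$.} Here $w_j=y_j\ge z_j$, so exactly $N_j(w)$ counted boxes are removed. We claim that each $\cS_i$ with $i\in L$ supplies exactly one counted child. Let $k$ be the third component, and order $\cS_i$ as in~\eqref{eq:order}. By Step~2, the intervals $[v_j(C^q),u_j(C^q))$ are
\[
[z_j,u_j(C^1)),\quad[u_j(C^1),u_j(C^2)),\quad\dots,\quad[u_j(C^{Q-1}),u_j(C^Q)),
\]
where some may be void. They are disjoint, and the interval of a counted child contains $y_j$. So at most one child is counted. By (i), some $C^p$ contains $y$. Since $z_j\le y_j<u_j(C^p)$, the value $y_j$ lies in the interval of some $C^q$ with $q\le p$. This child is counted, because $y_i<z_i=u_i(C^q)$ and $y_k<u_k(C^p)\le u_k(C^q)$. This proves the claim, and
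\begin{equation}\label{eq:out}
N_j^+(y)=N_j(y)-N_j(w)+|L|\ge|L|\ge1.
\end{equation}

Adding \eqref{eq:in} and \eqref{eq:out} over the three components and subtracting \eqref{eq:N} gives
\begin{equation}\label{eq:identity}
g^+(y)=g(y)-g(w)+|L|\,(3-|L|).
\end{equation}
As $|L|\in\{1,2\}$, the right-hand side is $2-2+2=2$.
\end{proof}

\subsection{The number of subproblems}

\begin{theorem}[D\"achert and Klamroth]\label{thm:main}
Given $z^I$ and $z^M$, Algorithm~\ref{alg} generates the entire nondominated set and solves at most $3|\ZN|-2$ subproblems.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:valid}(a), no point is generated twice. Every iteration that generates no point shortens the list, so the algorithm terminates. By Lemma~\ref{lem:main}, a nondominated point lies in some box as long as it has not been generated. Hence all $n:=|\ZN|$ points are generated.

Each point $z$ belongs to $R$ just before it is generated, so its split lengthens the list by $g(z)=2$. The list starts with one box and ends with none. Thus exactly $2n+1$ boxes are deleted as empty. If $d$ of them are deleted without solving a subproblem, then the number of subproblems is
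\begin{equation}\label{eq:total}
n+(2n+1-d)=3n+1-d.
\end{equation}
For each $i$, some generated point $z$ has $z_i=z_i^I$, and Line~\ref{line:ideal} then deletes the $N_i(z)\ge1$ boxes of $\cS_i$. Hence $d\ge3$.
\end{proof}

\begin{remark}
The bound is attained whenever each value $z_i^I$ is taken by only one nondominated point. Indeed, until that point is generated, \eqref{eq:child} shows that a child can have $v_i\le z_i^I$ only if it belongs to $\cS_i$ and inherits this value. So the list has at most one such box, and $d=3$.
\end{remark}

\section{The bound for the $\varepsilon$-constraint method}\label{sec:eps}

Suppose that the subproblem for $\bar B$ minimizes $(z_1,z_2,z_3)$ lexicographically over all $z\in Z$ with $z_2<u_2(\bar B)$ and $z_3<u_3(\bar B)$. If there is no solution, or if the solution has $z_1\ge u_1(\bar B)$, then $\bar B$ is empty. Otherwise $z$ is a nondominated point of $\bar B$ with smallest first component. Only this last property is needed, so two-stage and suitably augmented formulations are covered as well. It implies that the child $\bar B_1$, if created, is empty.

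\begin{corollary}[D\"achert and Klamroth]
Use this scalarization in Algorithm~\ref{alg}, always select a box $\bar B$ with smallest $v_1(\bar B)$, and delete the child $\bar B_1$ without solving its subproblem. Then $\ZN$ is generated with at most $2|\ZN|-1$ subproblems.
\end{corollary}

\begin{proof}
Only empty boxes are deleted, so Lemmas~\ref{lem:valid} and~\ref{lem:main} and formula~\eqref{eq:total} remain valid. Just before the split at $z$ we have $N_1(z)\ge1$, so some box has $v_1\le z_1$. By the selection rule, $v_1(\bar B)\le z_1$, and $\bar B_1$ is created. Thus each of the $n$ splits contributes a member of $\cS_1$ to $d$. As before, the ideal point contributes a member of some $\cS_2$ and a member of some $\cS_3$. Hence $d\ge n+2$, and \eqref{eq:total} is at most $2n-1$.
\end{proof}

The child $\bar B_1$ may equally be dropped before Step~2 of the split. It contains no point of $R$, so the proofs of both lemmas apply unchanged to the remaining children.

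\section{Conclusion}

The correctness of the $v$-split algorithm and both linear bounds follow from one invariant: a split at any remaining nondominated point would create a child for each component and add exactly two boxes. The number of criteria enters the proof of this invariant in two places. The children for one component can be put in the linear order~\eqref{eq:order}, and the product $|L|(3-|L|)$ is the same for all non-empty proper subsets $L$ of the components. Neither property carries over to four or more criteria.

\end{document}
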